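\documentclass{llncs}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Prog}{\mathit{Prog}}
\newcommand{\pc}{\mathtt{pc}}
\newcommand{\probe}{\mathtt{probe}}
\newcommand{\qstart}{\mathit{start}}
\newcommand{\qin}{\mathit{in}}
\newcommand{\qout}{\mathit{out}}
\newcommand{\qhub}{\mathit{hub}}
\newcommand{\LM}{\mathrm{QFLIA}_M}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\holds}[1]{\langle #1\rangle}

\title{Inferring Linear Integer Invariants Is Undecidable for a Class of
Counter Programs with Decidable Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

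\begin{abstract}
Consider nondeterministic programs that add constants to integer counters and
reset them, and that test only one counter, against constants. Their reachable
states are effectively Presburger definable, so safety is decidable. We prove
that it is nevertheless undecidable whether such a program, with seven counters,
has a safe inductive invariant in quantifier free linear integer arithmetic
without congruences (QFLIA). Allowing congruences from a fixed set of moduli
restores decidability only if every prime power divides one of them. When no
counter is tested, the existence of a QFLIA invariant is decidable.
\end{abstract}

\section{Introduction}

Shoham~\cite{shoham} proved that one cannot decide whether a linear transition
system has an inductive invariant in QFLIA, that is, a Boolean combination of
linear inequalities. Her reduction runs a Minsky machine beside a program that
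computes squares. It thus draws on Turing powerful control flow and on a
nonlinear set of reachable states. We ask what happens when both are taken away.
Suppose that safety is decidable and that a Presburger formula for the reachable
states can be computed. Then all that QFLIA lacks is congruences. Can one decide
whether they are needed?

We show that one cannot, already for programs with additions and resets in which
a single counter is tested (Theorem~\ref{thm:undec}). The number of tested
counters is optimal, since without tests the problem is decidable
(Theorem~\ref{thm:dec}). With two tested counters, safety itself is
undecidable~\cite{minsky}. The programs in our reduction compute essentially
nothing. The computation takes place in dead code, which a QFLIA invariant can
recognize as dead only in certain places.

Related undecidability results are known for convex
polyhedra~\cite{monniaux19,monniaux26}, unions of polyhedra~\cite{fijalkow} and
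semilinear sets of integer vectors~\cite{porous}. They concern programs with
general guards or general matrices as updates, for which safety is undecidable
as well. To our knowledge, ours is the first such result for a syntactic class
of programs with an effectively Presburger reachability relation. An analogous
gap between disjointness and regular separability of languages appears
in~\cite{tz}.

\section{The Inference Problem for Counter Programs}

A \emph{counter program} has a vector $x$ of $d$ counters ranging over $\ZZ$ and
a finite control flow graph with locations $Q\subseteq\ZZ$. Each edge carries
one of the following instructions:
\begin{itemize}
\item $x:=x+\delta$, for a constant $\delta\in\ZZ^d$;
\item $x_i:=0$ (a \emph{reset});
\item $\mathtt{assume}(x_i=c)$ or $\mathtt{assume}(x_i\neq c)$, for a constant
$c\in\ZZ$.
\end{itemize}
A counter is \emph{tested} if it occurs in an \texttt{assume}. The states are
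the pairs $(\pc,x)\in\Sigma=Q\times\ZZ^d$, and $R$ denotes the reflexive
transitive closure of the transition relation. The initial condition $\Init$ and
the safety property $P$ are QFLIA formulas, which we identify with subsets of
$\Sigma$. An \emph{inductive invariant} is a formula that contains $\Init$
(initiation), is preserved by transitions (consecution), and is contained in $P$
(safety).

For a set $M$ of positive integers, $\LM$ extends QFLIA by the atoms
$t\equiv c\pmod m$, where $t$ is a linear term and $m\in M$. QFLIA is the case
$M=\emptyset$.

\begin{definition}[Inference]
Fix $M$. The \emph{inference problem for $\LM$} asks whether a given counter
program, with given $\Init$ and $P$, has an inductive invariant in $\LM$.
\end{definition}

Recall that the Presburger definable sets are, effectively, the finite unions of
\emph{linear sets}, the images of $\NN^r$ under integer affine maps~\cite{gs}.
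The next lemma combines Parikh's theorem~\cite{parikh} with the observation,
used by Haase and Halfon~\cite{hh}, that only the last reset of a counter
matters.

\begin{lemma}\label{lem:presburger}
If at most one counter is tested, then $R$ is effectively Presburger definable,
and hence safety is decidable. If no counter is tested, then $R$ is a finite
union of \emph{pieces}
\[
\{((q,x),(q',Dx+b+A\kappa)) \mid x\in\ZZ^d,\ \kappa\in\NN^r\},
\]
where $D$ is a diagonal $0/1$ matrix and $b$ and $A$ are integral.
\end{lemma}

\begin{proof}
Annotate each edge of a path with the set of counters that are reset on it or
later. The annotated paths from $q$ to $q'$ that reset exactly a given set of
counters form a regular language. Such a path maps $x$ to $Dx+w$, where $D$
erases that set of counters and $w$ is a linear function of the Parikh image of
the annotated path. Without tests, Parikh's theorem now gives the pieces. With a
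tested counter, prefix the path by the initial value of that counter, in signed
unary. A pushdown automaton recognizes the resulting words that describe
executions, so Parikh's theorem applies again. \qed
\end{proof}

\begin{remark}\label{rem:complete}
Call $M$ \emph{complete} if every prime power divides some element of $M$. In
this case $\LM$ defines all Presburger sets, by quantifier elimination and the
Chinese remainder theorem. For programs with at most one tested counter,
inference for $\LM$ then coincides with safety and is decidable.
\end{remark}

\section{Undecidability with One Tested Counter}

Throughout this section $M$ is not complete, and $n$ is a power of a prime $p$
that divides no element of $M$. For plain QFLIA, take $n=p=2$. Our programs have
untested counters $x=(x_0,\dots,x_5)$ and a tested counter $z$. We write $e_i$
for the unit vector of $x_i$.

\subsection{Warmup: Dead code that acts as a guard}

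The reduction is assembled from the fragments $\probe_0,\dots,\probe_5$ of
Fig.~\ref{fig:probe}. The choice of $v$ is a branch in the control flow graph,
so a probe has two inner locations for each $v$, one for each loop.

\begin{figure}
\[
\begin{array}{l}
\mathtt{choose}\ v\in\{e_i+c\,e_j \mid j\neq i,\ 0\le c<n\};\\
\mathtt{while}\ (*)\ \ (x,z):=(x,z)\pm(v,n);\\
\mathtt{assume}\ (z=n/p);\\
\mathtt{while}\ (*)\ \ (x,z):=(x,z)\pm(v,n);\\
\mathtt{assume}\ (z=0);
\end{array}
\]
\caption{The fragment $\probe_i$. Each iteration may use either sign.}
\label{fig:probe}
\end{figure}

An execution that enters a probe with $z=0$ never leaves it, because $z$ remains
a multiple of $n$. An invariant in $\LM$ cannot state this reason. We show that
it can block the probe near some hyperplanes, and cannot do so near others.

Call $a\in\ZZ^6$, or the linear form $a\cdot x$, \emph{$i$-special} if
$p\nmid a_i$ and $p\mid a_j$ for all $j\neq i$. A \emph{min-max function} is a
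function built from finitely many rational linear forms, without constant terms,
using $\min$ and $\max$.

\begin{lemma}\label{lem:guard}
Let $h$ be a min-max function of $i$-special forms, let $J(x)$ be a QFLIA
formula that implies $h(x)\ge0$, and let $L\in\NN$. Annotate the entry of
$\probe_i$ with $J\wedge z=0$ and its exit with $J\wedge h\ge L\wedge z=0$. Then
the inner locations have QFLIA annotations that satisfy consecution.
\end{lemma}

\begin{proof}
Fix $v$ and put $y=x-\frac zn v$. Both loops preserve $y$. Annotate them,
respectively, with
\[
J(y)\wedge\Big(h(y)\ge L\ \vee\bigvee_{0\le c<L}h(y)=c\Big)
\qquad\text{and}\qquad J(y)\wedge h(y)\ge L,
\]
where $c$ ranges over integers and the atoms are evaluated over $\QQ$. Clearing
denominators turns these into QFLIA formulas in $x,z$. On entry and on exit we
have $y=x$, and $h(x)$ is an integer, so consecution holds there. When $z=n/p$,
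we have $h(y)=a\cdot x-(a\cdot v)/p$ for some $i$-special $a$. Since
$p\nmid a\cdot v$, this is not an integer. The first annotation therefore
implies the second. \qed
\end{proof}

For the opposite direction, consider a program containing probes and an
inductive invariant $I$ for it in $\LM$. Let $I_q(x,z)$ be $I$ at location $q$.
Its atoms are congruences and inequalities $a\cdot x+bz\ge c$ with integer
coefficients. Let $m$ be the least common multiple of the moduli in $I$ ($m=1$
if there are none). Then $n\nmid m$, so $\gcd(m,n)$ divides $n/p$.

The \emph{walls} of $I$ are the hyperplanes $a\cdot x=0$ of $\RR^6$, for the
nonzero $a$ in these inequalities, together with $x_0=x_1$ and all $x_i=0$. The
\emph{normal} of a wall is taken to be a primitive integer vector, and the wall
is $i$-special if its normal is. The walls cut $\RR^6_{>0}$ into open cones,
called \emph{cells}. A point is \emph{simple} if it is rational and lies on
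exactly one wall.

Let $\xi\in\QQ^6$ and $w\in\ZZ^6$, and let $N$ tend to infinity through the
integers with $N\xi\in m\ZZ^6$. Every atom has an eventually constant truth
value at $(N\xi+w,0)$. We write $\holds{q,\xi,w}$ if $I_q(N\xi+w,0)$ is
eventually true. Inspecting the atoms gives two facts.
\begin{description}
\item[(F1)] For $\xi$ in a cell $C$, the truth of $\holds{q,\xi,w}$ depends only
on $q$, $C$ and $w\bmod m$.
\item[(F2)] Let $\xi$ be simple, on a wall with normal $a$, and let $\eta$ be a
rational point of a cell adjacent to $\xi$ on the side $a\cdot x>0$. If
$a\cdot w$ is large enough, then $\holds{q,\xi,w}$ is equivalent to
$\holds{q,\eta,w}$.
\end{description}
A cell is \emph{full at $q$} if $\holds{q,\xi,w}$ holds for all its rational
points $\xi$ and all $w$.

\begin{lemma}\label{lem:pass}
Suppose $\probe_i$ leads from $q$ to $q'$, and $\xi$ is a simple point whose
wall is not $i$-special. Then $\holds{q,\xi,w}$ implies $\holds{q',\xi,w}$.
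\end{lemma}

\begin{proof}
Let $a$ be the normal. It is primitive and not $i$-special, so $p\nmid a_j$ for
some $j\ne i$. Hence the probe can choose $v=e_i+ce_j$ with $n\mid a\cdot v$.
Take $u\in\ZZ^6$ with $a\cdot u=(a\cdot v)/n$. Since $\gcd(m,n)$ divides $n/p$,
there is a positive multiple $t$ of $m$ with $t\equiv n/p\pmod n$. For
$x=N\xi+w$, consider the points
\[
s_1=(x,0)+K(v,n),\qquad s_2=s_1+t(u,1).
\]
We claim that for a suitable $K\in\NN$ and all large $N$, they satisfy the same
atoms. For congruences this holds because $m\mid t$. Let
$\ell=a'\cdot x+bz$ be the left side of an inequality. If $a'$ is a multiple of
$a$, possibly zero, then $\ell(u,1)=\ell(v,n)/n$, and so
\[
\ell(s_1)=a'\cdot w+K\,\ell(v,n),\qquad
\ell(s_2)=a'\cdot w+(K+t/n)\,\ell(v,n).
\]
These values do not depend on $N$. They are equal, or tend to the same infinity
as $K$ grows. Fix $K$ so that all inequalities of this kind agree on $s_1$ and
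$s_2$. Every other inequality has $a'\cdot\xi\ne0$, and agrees on them once $N$
is large. This proves the claim.

Now suppose $I_q(x,0)$ holds. By consecution, $I$ contains $s_1$ at the first
loop, and hence also $s_2$. In $s_2$ we have $z\equiv n/p\pmod n$. So the program
can move from $s_2$ to $z=n/p$, pass the test, and return to $s_2$ in the second
loop. Thus $I$ contains $s_2$, and hence $s_1$, at the second loop. From there
the program reaches $q'$ with the values $(x,0)$. \qed
\end{proof}

\begin{lemma}\label{lem:cross}
Let a cycle at $q$ consist of probes followed by $x:=x+\delta$. Let two cells be
adjacent at a simple point $\xi$, on a wall whose normal $a$ satisfies
$a\cdot\delta>0$. Suppose that the wall is not $i$-special for any $\probe_i$ on
the cycle. If the cell on the side $a\cdot x<0$ is full at $q$, then so is the
other.
\end{lemma}

\begin{proof}
Fix $w$. For large $l$, fullness and (F2) give $\holds{q,\xi,w-lm\delta}$. Going
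$2lm$ times around the cycle, Lemma~\ref{lem:pass} gives
$\holds{q,\xi,w+lm\delta}$. Now apply (F2) and (F1). \qed
\end{proof}

\subsection{Flow graphs}

We will use probes to make an invariant follow a computation over the
nonnegative reals. A \emph{flow graph} is a finite directed graph with
distinguished nodes $\qin$ and $\qout$. Each node $q$ carries a vector
$\delta_q\in\ZZ^5$, and each edge carries an index $j\in\{1,\dots,5\}$. A
\emph{flow} is a finite sequence of moves between pairs $(q,\xi)$ with
$\xi\in\RR^5_{\ge0}$. There are two kinds of moves:
\begin{itemize}
\item from $(q,\xi)$ to $(q,\xi+t\delta_q)$, for a real $t\ge0$ such that the
result is nonnegative;
\item from $(q,\xi)$ to $(q',\xi[j:=0])$, along an edge from $q$ to $q'$ with
index $j$.
\end{itemize}
A \emph{certificate} consists of a rational $\theta<1$ and min-max functions
$\Phi_q$ such that, for all $\xi\ge0$, all nodes $q$ and all edges
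$q\xrightarrow{j}q'$,
\begin{align*}
\Phi_q(\xi+\delta_q)&=\Phi_q(\xi), &
\Phi_{q'}(\xi[j:=0])&\le\Phi_q(\xi),\\
\Phi_{\qin}(\xi)&\le\theta\,\xi_1, &
\Phi_{\qout}(\xi)&\ge\xi_1 .
\end{align*}

An instance of the infinite Post correspondence problem ($\omega$-PCP) is a
finite list of pairs $(u_k,v_k)$ of nonempty words over two letters, here the
digits $1$ and $3$. A solution is an infinite sequence $k_1k_2\cdots$ with
$u_{k_1}u_{k_2}\cdots=v_{k_1}v_{k_2}\cdots$. The existence of a solution is
undecidable~\cite{ruohonen}. We encode instances by contractions and use
K\"onig's lemma, as in~\cite{dube,fijalkow}.

\begin{lemma}\label{lem:flow}
From an instance of $\omega$-PCP one can compute a flow graph $G$ such that:
\begin{enumerate}
\item[(a)] If there is a solution, then for all $\xi\ge0$ and $\varepsilon>0$
some flow leads from $(\qin,\xi)$ to a pair $(\qout,\xi')$ with
$\xi'_1\ge(1-\varepsilon)\xi_1$.
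\item[(b)] If there is no solution, then $G$ has a certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
Using decimal notation, define
\[
f_k(\alpha,\beta)=\big(0.u_k+10^{-|u_k|}\alpha,\ \ 0.v_k+10^{-|v_k|}\beta\big).
\]
For $\sigma=k_1\cdots k_l$ put $f_\sigma=f_{k_1}\circ\dots\circ f_{k_l}$ and
$B_\sigma=f_\sigma([0,1]^2)$. The rectangle $B_\sigma$ has sides at most
$10^{-l}$, contains every $B_{\sigma k}$, and lies in $(0,1)^2$ if $l\ge1$. Along
an infinite sequence the rectangles shrink to the point
$(0.u_{k_1}u_{k_2}\cdots,\,0.v_{k_1}v_{k_2}\cdots)$. This point is on the
diagonal exactly when the sequence is a solution.

\smallskip\noindent\emph{The graph.}
For $c\in\QQ^5_{\ge0}$ with $c_j=0$, the \emph{transfer} $T_{j,c}$ is the linear
map $\xi\mapsto\xi[j:=0]+\xi_jc$. We represent it by a node whose vector $\delta$
is a positive integral multiple of $c-e_j$, and whose only outgoing edge has
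index $j$. A flow through this node can apply $T_{j,c}$ exactly. Moreover,
\begin{equation}\label{eq:transfer}
T_{j,c}\,\delta=0,\qquad \xi[j:=0]\le T_{j,c}\,\xi\quad\text{for }\xi\ge0 .
\end{equation}

Let $\enc(\alpha,\beta)=(\alpha,1-\alpha,\beta,1-\beta,0)$. For a nonempty word
$w$, with $c=0.w$ and $\rho=10^{-|w|}$, let
\[
A_w=\begin{pmatrix}c+\rho&\ c\\ 1-c-\rho&\ 1-c\end{pmatrix}
=\begin{pmatrix}1&\ c\\0&\ 1-c\end{pmatrix}
\begin{pmatrix}\frac{\rho}{1-c}&\ 0\\[2pt] \frac{1-c-\rho}{1-c}&\ 1\end{pmatrix}.
\]
Define the linear maps
\begin{align*}
S_{\qin}(\xi)&=\xi_1\enc(0.2,0.4),\\
S_k(\xi)&=\big(A_{u_k}(\xi_1,\xi_2),\ A_{v_k}(\xi_3,\xi_4),\ 0\big),\\
S_{\qout}(\xi)&=(0,\ 0,\ \xi_2+\xi_3,\ \xi_1+\xi_4,\ \xi_5),
\end{align*}
and note that $S_k\circ\enc=\enc\circ f_k$. Each of these maps is a composition
of transfers. For $S_{\qin}$, apply $T_{2,0},\dots,T_{5,0}$, then $T_{1,e_5}$,
then $T_{5,\enc(0.2,0.4)}$. For $S_{\qout}$, apply $T_{1,e_4}$ and $T_{2,e_3}$.
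For $S_k$, first apply $T_{5,0}$. Each factor of $A_w$ is nonnegative and differs
from the identity in one column, say that of $\xi_j$. It is realized by
$T_{j,e_5}$ followed by the transfer from $\xi_5$ given by that column.

The graph $G$ has a node $\qhub$ with $\delta_{\qhub}=0$, whose outgoing edges
have index $5$, and a node $\qout$ with $\delta_{\qout}=e_1-e_3-e_4$. A path of
transfer nodes for $S_{\qin}$, whose first node is $\qin$, leads to $\qhub$. For
each $k$, a path for $S_k$ leads from $\qhub$ back to $\qhub$. A path for
$S_{\qout}$ leads from $\qhub$ to $\qout$.

\smallskip\noindent\emph{Proof of (a).}
Let $\sigma$ be a prefix of a solution and $(\alpha,\beta)=f_\sigma(0.2,0.4)$.
Since $B_\sigma$ meets the diagonal, $|\alpha-\beta|\le2\cdot10^{-|\sigma|}$. A
flow from $(\qin,\xi)$ reaches $\qhub$ with the vector $\xi_1\enc(\alpha,\beta)$.
It then proceeds to $\qout$, where it raises the first coordinate to
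\[
\xi_1\min(1-\alpha+\beta,\ \alpha+1-\beta)=\xi_1(1-|\alpha-\beta|).
\]
It remains to take $\sigma$ long enough.

\smallskip\noindent\emph{Proof of (b).}
By K\"onig's lemma, there is $l\ge1$ such that no $B_\sigma$ with $|\sigma|=l$
meets the diagonal. Let $U$ consist of these rectangles and of the points
$f_\sigma(0.2,0.4)$ with $|\sigma|<l$. These points are off the diagonal too, as
their coordinates are terminating decimals that end in $2$ and in $4$. Thus $U$
is a finite union of closed rational rectangles in $(0,1)^2$, some degenerate.
It contains $(0.2,0.4)$ and satisfies $f_k(U)\subseteq U$ for all $k$, and
$\theta=\max_U(1-|\alpha-\beta|)$ is a rational in $(0,1)$.

For $\xi\ge0$, let $\Psi(\xi)$ be the least $\mu\ge0$ such that
$\xi[5:=0]\le\mu\enc(\alpha,\beta)$ for some $(\alpha,\beta)\in U$. Explicitly,
$\Psi$ is the minimum, over the rectangles $[a,a']\times[b,b']$ of $U$, of
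\[
\max\Big(\frac{\xi_1}{a'},\ \frac{\xi_2}{1-a},\ \xi_1+\xi_2,\
\frac{\xi_3}{b'},\ \frac{\xi_4}{1-b},\ \xi_3+\xi_4\Big).
\]
The properties of $U$ and the nonnegativity of $S_k$ give, for $\xi\ge0$,
\begin{equation}\label{eq:psi}
\Psi(S_{\qin}\xi)\le\xi_1,\qquad \Psi(S_k\xi)\le\Psi(\xi),\qquad
\min(\xi_2+\xi_3,\xi_1+\xi_4)\le\theta\,\Psi(\xi).
\end{equation}
Set $\Phi_{\qhub}=\theta\Psi$ and $\Phi_{\qout}=\xi_1+\min(\xi_3,\xi_4)$. For a
node $q$ with transfer $T$ and successor $q'$, set $\Phi_q=\Phi_{q'}\circ T$,
working backwards along each path. All these functions are monotone. The
conditions at transfer nodes and their edges follow from~\eqref{eq:transfer}.
The bound on $\Phi_{\qin}$ and the conditions for edges leaving $\qhub$ follow
from~\eqref{eq:psi}. The remaining conditions are immediate. \qed
\end{proof}

\subsection{The reduction}

Let $G$ be the flow graph of Lemma~\ref{lem:flow}, and extend each $\delta_q$ by
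a zero in coordinate $0$. The program $\Prog_G$ begins at a location $\qstart$
with all counters zero. There it has self-loops that add $e_0$, $e_0+e_1$,
$e_2,\dots,e_5$ to $x$, and an edge to $\qin$ that changes nothing. Every node
of $G$ is a location, and every edge of $G$ with index $j$ becomes $x_j:=0$. At
every node $q$ of $G$ we attach the following cycles:
\begin{itemize}
\item the \emph{flow cycle} $\ \probe_1;\ \dots;\ \probe_5;\ x:=x+\delta_q$;
\item for $i=0,\dots,5$, the \emph{drift cycle} $\ \probe_0;\ x:=x+e_i$.
\end{itemize}
The property is $P:=(\pc=\qout)\to(x_1\le x_0)$.

The program is always safe: no probe is ever passed, $x_0\ge0$ at every node of
$G$, and $x_1$ is reset on the way to $\qout$.

\begin{proposition}\label{prop:red}
$\Prog_G$ has an inductive invariant in $\LM$ if and only if the $\omega$-PCP
instance has no solution.
\end{proposition}

\paragraph{Proof.}
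\paragraph{$\Leftarrow$:}
Take a certificate. Choose a positive multiple $E$ of $p$ such that
$E\theta\le E-1$ and all coefficients in all the functions $E\Phi_q$ are integer
multiples of $p$. Then
\[
h_q(x)=(E-1)\,x_0-E\,\Phi_q(x_1,\dots,x_5)
\]
is a min-max function of $0$-special forms. Annotate $\qstart$ with
$x\ge0\wedge x_1\le x_0\wedge z=0$, and each node $q$ of $G$ with
\[
x\ge0\ \wedge\ h_q(x)\ge0\ \wedge\ z=0 .
\]
Initiation and consecution at $\qstart$ are clear. The certificate gives
consecution on the edge from $\qstart$ to $\qin$ and on the resets. It also
gives safety, since $Ex_1\le E\Phi_{\qout}\le(E-1)x_0\le Ex_0$ at $\qout$.

Let $L$ bound the absolute values of all entries of the $\delta_q$ and all
coefficients of the $h_q$. On a flow cycle, apply Lemma~\ref{lem:guard}
successively with $h=x_1,\dots,x_5$. After the probes we know in addition that
$x_1,\dots,x_5\ge L$. Adding $\delta_q$ therefore keeps $x\ge0$, and it does not
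change $h_q$. On a drift cycle, apply Lemma~\ref{lem:guard} with $h=h_q$. After
the probe we know that $h_q\ge L$, and adding $e_i$ lowers $h_q$ by at most $L$.
Together the annotations form an inductive invariant in QFLIA.

\paragraph{$\Rightarrow$:}
Suppose that the instance has a solution and that $I$ is an inductive invariant
in $\LM$. For a node $q$ of $G$, let $F_q\subseteq\RR^6_{\ge0}$ be the closure of
the union of the cells that are full at $q$. We show that these sets are closed
under the moves of $G$, with coordinate $0$ held fixed.

\smallskip\noindent\emph{Drift.}
Let two cells be adjacent at a simple point of a wall that is not $0$-special.
The wall meets $\RR^6_{>0}$, so its normal has entries of both signs. Hence some
drift cycle crosses it in either given direction. By Lemma~\ref{lem:cross}, if
one of the cells is full at $q$, then so is the other.

\smallskip\noindent\emph{Moves along $\delta_q$.}
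Let $\xi\in F_q$ and $\xi+t\delta_q\ge0$ with $t>0$, and fix $0<t'<t$. Every
$\eta\in\RR^6_{>0}$ close enough to $\xi$ satisfies
$\eta+t'\delta_q\in\RR^6_{>0}$. Choose such an $\eta$, rational and in a full
cell, so that $\eta+t'\delta_q$ lies on no wall and the segment from $\eta$ to
$\eta+t'\delta_q$ meets no intersection of two walls. These requirements exclude
only finitely many proper affine subspaces, so $\eta$ can be taken arbitrarily
close to $\xi$.

The segment crosses walls transversally and at simple points. If a wall is not
$0$-special, drift carries fullness across it. If it is $0$-special, then it is
not $i$-special for any $i\ge1$, and Lemma~\ref{lem:cross} applies to the flow
cycle. Hence $\eta+t'\delta_q$ lies in a full cell. Letting $\eta\to\xi$ and then
$t'\to t$ gives $\xi+t\delta_q\in F_q$.

\smallskip\noindent\emph{Resets.}
Consider an edge $q\xrightarrow{j}q'$. Let $\eta$ be a rational point of a cell
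that is full at $q$, such that $\eta'=\eta[j:=0]$ lies on no wall except
$x_j=0$. Such points are dense in $F_q$. Consecution gives $\holds{q',\eta',w}$
for all $w$ with $w_j=0$. As $j\ge1$, the wall $x_j=0$ is not $0$-special. By
Lemma~\ref{lem:pass}, the drift cycle for $e_j$ extends $\holds{q',\eta',w}$ to
all $w$ with $w_j\ge0$. By (F2) and (F1), the cell adjacent to $\eta'$ is full
at $q'$, so $\eta'\in F_{q'}$. By continuity, the reset maps all of $F_q$ into
$F_{q'}$.

\smallskip\noindent\emph{Reaching a bad state.}
Every $x\ge0$ with $x_1\le x_0$ is reachable at $\qin$, with $z=0$. So all cells
on which $x_1<x_0$ are full at $\qin$. The wall $x_0=x_1$ is not $0$-special, so
drift yields a point $\xi\in F_{\qin}$ with $\xi_1>\xi_0>0$. By
Lemma~\ref{lem:flow}(a) and the closure under moves, there is
$\xi'\in F_{\qout}$ with $\xi'_1>\xi_0=\xi'_0$. Some cell that is full at
$\qout$ thus contains a rational point $\eta$ with $\eta_1>\eta_0$. Then $I$
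contains a state $(\qout,N\eta,0)$ that violates $P$, a contradiction.
\qed

\begin{remark}
For QFLIA, the untested counters need never be decremented, at the cost of
doubling their number. Write $x=x^+-x^-$, replace decrements of $x_i$ by
increments of $x_i^-$, and reset $x_i^+$ and $x_i^-$ together. At every original
location, add loops that increment both $x_i^+$ and $x_i^-$. An invariant of
$\Prog_G$ carries over by substitution. Conversely, given an invariant $I'$ of
the new program, let $I_q(x,z)$ be the eventual truth value of
$I'_q(x+\tau_N,\tau_N,z)$, where $\tau_N=(N,N^2,\dots,N^6)$. Each atom becomes a
constant or an atom in $x,z$, and adding a fixed vector to $\tau_N$ does not
change the result. The new loops restore $\tau_N$ initially and after resets.
Hence $I$ is a QFLIA inductive invariant of $\Prog_G$.
\end{remark}

Proposition~\ref{prop:red} and Remark~\ref{rem:complete} give our main result.

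\begin{theorem}\label{thm:undec}
For counter programs with one tested counter, inference for $\LM$ is decidable
if and only if $M$ is complete. In particular, inference for QFLIA is
undecidable, although safety is decidable. Undecidability holds with seven
counters, all initially zero, and a property that compares two counters at one
location.
\end{theorem}

The reduction uses resets. We leave open the case of one tested counter and no
resets.

\section{Decidability with No Tested Counter}

We now assume that no counter is tested, and show that the absence of a QFLIA
invariant always has a finite witness. The induction on dimension follows
Leroux's construction of Presburger invariants for vector addition
systems~\cite{leroux}. Linear sets also serve as witnesses of nonseparability
in~\cite{cclp}.

\subsection{Chains}

We regard $\Sigma$ as a subset of $\ZZ^{d+1}$. All affine maps have integer
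coefficients. For an affine map $g$ on $\NN^m$ with linear part $\bar g$, put
\[
V(g)=\bar g(\QQ^m),\qquad \cone(g)=\bar g(\QQ^m_{\ge0}),\qquad
\aff(g)=g(0)+V(g).
\]
The \emph{rank} of $g$ is $\dim V(g)$. We say that $g'$ \emph{dominates} $g$ if
$\aff(g)\subseteq\aff(g')$ and $\cone(g)\subseteq\cone(g')$. The
\emph{dimension} of a set of integer points is the least $e$ such that finitely
many affine subspaces of dimension $e$ cover it, with $\dim\emptyset=-1$. The
dimension of $g(\NN^m)$ is the rank of $g$.

\begin{definition}[Chain]
A \emph{chain} from $X$ to $Y$ is a sequence of affine maps
$f_0,g_0,\dots,f_k,g_k:\NN^m\to\Sigma$, with $k,m\ge0$, such that:
\begin{itemize}
\item for all $\lambda$, we have $f_0(\lambda)\in X$, $g_k(\lambda)\in Y$, and
$(f_i(\lambda),g_i(\lambda))\in R$ for every $i$;
\item for $i<k$, the \emph{jump} $j_i=f_{i+1}-g_i$ is a constant vector in
$V(g_i)$.
\end{itemize}
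The map $f_0$ is its \emph{source} and $g_k$ is its \emph{target}.
\end{definition}

A \emph{refinement} of a chain composes all its maps with one affine map
$\NN^{m'}\to\NN^m$ of rank $m$. It is again a chain, and its maps have the same
affine hulls.

We use refinement as follows. Suppose an affine map $h$ sends $\NN^m$ into a
finite union of linear sets $o_l(\NN^{r_l})$. Then after refinement
$h=o_l\circ\kappa$, for some $l$ and some affine $\kappa$ with values in
$\NN^{r_l}$. Indeed, the sets $\{(\lambda,\kappa)\mid h(\lambda)=o_l(\kappa)\}$
are finite unions of linear sets. The projections of these cover $\NN^m$, so one
of them has dimension $m$, and its parametrization gives the refinement. In
particular, a chain to (or from) a union of two QFLIA sets refines to a chain to
(or from) one of them.

\begin{lemma}\label{lem:basis}
For QFLIA sets $X,Y$ there is a finite set of chains from $X$ to $Y$, called a
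\emph{basis}, such that every chain from $X$ to $Y$ has a refinement whose
target is dominated by the target of a basis chain. The same holds with sources
in place of targets.
\end{lemma}

\begin{proof}
\emph{Bounding the number of jumps.}
The $\pc$ coordinate of each map is constant, and we omit it in this step. Fix
decompositions of $X$ and $Y$ into linear sets, and of $R$ into the pieces of
Lemma~\ref{lem:presburger}. After refinement,
\[
f_0=o\circ\kappa_{-1},\qquad g_i=D_if_i+b_i+A_i\kappa_i,\qquad
g_k=o'\circ\kappa_{k+1},
\]
where $o,o'$ parametrize linear sets of $X,Y$ and the $\kappa_i$ are nonnegative
affine maps. With $C_i=D_k\cdots D_{i+1}$ we get
\begin{equation}\label{eq:sum}
g_k=C_{-1}(o\circ\kappa_{-1})+\sum_{0\le i\le k}C_i(b_i+A_i\kappa_i)
+\sum_{0\le i<k}C_ij_i .
\end{equation}
Let $\Lambda$ be the lattice generated by the coefficient vectors,
in~\eqref{eq:sum}, of the nonconstant coordinates of
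$\kappa_{-1},\dots,\kappa_k$. We have
$C_i\bar g_i=C_{-1}\bar o\,\bar\kappa_{-1}+\sum_{0\le l\le i}C_lA_l\bar\kappa_l$
and $j_i\in V(g_i)$, so $C_ij_i\in\QQ\Lambda$. The $C_i$ are diagonal $0/1$
matrices, so only finitely many lattices $\Lambda$ arise over all chains. Hence
the finite group $(\QQ\Lambda\cap\ZZ^d)/\Lambda$ has order at most some $K$ that
is independent of the chain.

If $k\ge K$, then two of the $k+1$ partial sums of the $C_ij_i$ agree modulo
$\Lambda$. So a nonempty block of jumps contributes an element of $\Lambda$
to~\eqref{eq:sum}. Replace these jumps by $0$, and compensate by adding integer
constants to the nonconstant coordinates of $\kappa_{-1},\dots,\kappa_k$. These
coordinates are still nonnegative if we first refine by
$\lambda\mapsto\lambda+(c,\dots,c)$ with $c$ large. Now recompute the $f_i$ and
$g_i$. The linear parts and the target do not change, and a piece applies to
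every $x\in\ZZ^d$, so we obtain a chain. Zero jumps can be deleted because $R$
is transitive. Repeating this, we reach $k<K$, having only refined the target.

To keep the source instead, replace the left side of~\eqref{eq:sum} by
$o'\circ\kappa_{k+1}$ and use the nonconstant coordinates of
$\kappa_0,\dots,\kappa_{k+1}$. Again $C_ij_i\in\QQ\Lambda$, because
$C_i\bar g_i=\bar o'\bar\kappa_{k+1}-\sum_{i<l\le k}C_lA_l\bar\kappa_l$.

\smallskip\noindent\emph{Chains with $k<K$.}
This step is symmetric, so we treat only targets. After refinement,
$(f_i,g_i)=(s_i,t_i)\circ\kappa_i$ for nonnegative affine maps $\kappa_i$. Here
each $(s_i,t_i)$ parametrizes a linear subset of $R$ from a fixed finite list,
$s_0$ maps into $X$, and $t_k$ maps into $Y$. It suffices to treat one choice of
$k$ and of these parametrizations. For rational vectors with blocks
$0,\dots,k$, define
\begin{align*}
H&=\{\rho\ge0\mid \bar s_{i+1}\rho_{i+1}=\bar t_i\rho_i\text{ for all }i<k\},\\
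V_i&=\operatorname{span}\{\bar t_i\rho_i\mid\rho\in H\},\\
B&=\{b\ge0\mid s_{i+1}(b_{i+1})-t_i(b_i)\in V_i\text{ for all }i<k\}.
\end{align*}
Let $\rho^1,\dots,\rho^r$ be integer generators of the cone $H$. Each integer
point $b\in B$ gives a chain, by taking $\kappa(\lambda)=b+\sum_l\lambda_l\rho^l$.
Its target has cone $\{\bar t_k\rho_k\mid\rho\in H\}$ and affine hull
$t_k(b_k)+V_k$. For any chain with the chosen parametrizations, $\bar\kappa$
maps the nonnegative orthant into $H$, and so $\kappa(0)\in B$. Its target is
therefore dominated by that of the chain given by $b=\kappa(0)$. It remains to
show that only finitely many cosets $t_k(b_k)+V_k$ occur.

Let $\rho$ be in the recession cone of the polyhedron $B$. Thus $\rho\ge0$ and
$\gamma_i=\bar s_{i+1}\rho_{i+1}-\bar t_i\rho_i\in V_i$ for $i<k$. Choose
$\nu^i\in\operatorname{span}H$ with $\bar t_i\nu^i_i=\gamma_i$, and obtain
$\hat\nu^i$ from $\nu^i$ by zeroing the blocks $0,\dots,i$. Then
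$\rho'=\rho-\sum_{i<k}\hat\nu^i$ satisfies the equations of $H$. It is also
nonnegative in every coordinate in which all of $H$ vanishes. Adding a large
multiple of an element of $H$ of maximal support thus moves $\rho'$ into $H$.
Hence $\rho'\in\operatorname{span}H$, and
$\bar t_k\rho_k=\bar t_k\rho'_k+\sum_{i<k}\bar t_k\nu^i_k\in V_k$.

It follows that $t_k(b_k)$ is bounded modulo $V_k$ as $b$ ranges over $B$. Since
$V_k$ is a rational subspace, the integer points give finitely many cosets. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
Let $X,Z$ be QFLIA sets with $\dim Z\le e$, where $e\ge0$. There is a QFLIA set
$S\subseteq Z$ such that:
\begin{enumerate}
\item[(a)] no chain leads from $X$ to $Z\setminus S$;
\item[(b)] apart from a set of dimension less than $e$, the set $S$ is covered by
finitely many polyhedra $g(0)+\cone(g)$, where $g$ has rank $e$ and is the target
of a chain from $X$.
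\end{enumerate}
The same holds for chains to $X$, with sources in place of targets.
\end{lemma}

\begin{proof}
Take a basis for $X,Z$. Its targets have rank at most $e$. Let $S_1$ be the part
of $Z$ covered by the polyhedra $g'(0)+\cone(g')$ of those targets $g'$ that
have rank $e$.

Suppose a chain from $X$ to $Z\setminus S_1$ has a target $g$ of rank $e$. After
refinement, $g$ is dominated by one of these $g'$, and $\aff(g)=\aff(g')$. The
vector $\bar g(1,\dots,1)$ lies in the relative interior of $\cone(g)$, and
hence in that of $\cone(g')$. So $g(N,\dots,N)\in S_1$ for large $N$, a
contradiction.

Therefore all targets in a basis for $X,Z\setminus S_1$ have rank less than $e$.
Let $S$ consist of $S_1$ and the points of $Z$ in their affine hulls. Then (b)
is clear. A chain from $X$ to $Z\setminus S$ would refine to one that ends in
one of these hulls, which proves~(a). \qed
\end{proof}

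\subsection{The decision procedure}

\begin{proposition}\label{prop:chain}
A counter program without tests has a QFLIA inductive invariant if and only if
no chain leads from $\Init$ to $\Sigma\setminus P$.
\end{proposition}

\paragraph{Proof.}
\paragraph{$\Rightarrow$:}
Suppose there are both an invariant $I$ and such a chain. Choose
$\lambda\in\NN^m$ so that, for every linear form $\ell$ in $I$ and every $i$, we
have $\ell(\bar g_i\lambda)\neq0$ unless $\ell$ vanishes on $V(g_i)$. For large
$N$, the states $g_i(N\lambda)$ and $f_{i+1}(N\lambda)$ then satisfy the same
atoms of $I$. By initiation and consecution, $I$ contains all the states
$f_i(N\lambda)$ and $g_i(N\lambda)$. But $g_k(N\lambda)$ violates $P$.

\paragraph{$\Leftarrow$:}
Consider pairs of QFLIA sets $X\supseteq\Init$ and $Y\supseteq\Sigma\setminus P$
with no chain from $X$ to $Y$. Choose one for which $Z=\Sigma\setminus(X\cup Y)$
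has the least dimension $e$. A single execution, possibly empty, is a chain with
$k=m=0$. So if $Z=\emptyset$, then $X$ is an inductive invariant.

Suppose $e\ge0$. Apply Lemma~\ref{lem:cover} to $X,Z$ to get $S\subseteq Z$, and
put $Y'=Y\cup(Z\setminus S)$. No chain leads from $X$ to $Y'$. Apply the version
for sources to $Y',S$ to get $T\subseteq S$, and put $X'=X\cup(S\setminus T)$. No
chain leads from $X'$ to $Y'$, and $\Sigma\setminus(X'\cup Y')=T$. By
minimality, $\dim T=e$.

By part (b) of the lemma, there are a chain from $X$ with target $g$ and a chain
to $Y'$ with source $f$, both of rank $e$, such that the integer points of
\[
(g(0)+\cone(g))\cap(f(0)+\cone(f))
\]
have dimension $e$. In particular $\aff(g)=\aff(f)$. The integer points of a
rational polyhedron lie in finitely many translates of the span of its recession
cone. So $\cone(g)\cap\cone(f)$ spans a space of dimension $e$, and the relative
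interiors of the two cones meet.

Consequently the cone
$W=\{(\lambda,\lambda')\ge0\mid\bar g\lambda=\bar f\lambda'\}$ has a point with
all coordinates positive. Its span is thus the whole space
$\{\bar g\lambda=\bar f\lambda'\}$, which projects onto each factor because
$V(g)=V(f)$. Integer generators of $W$ therefore define refinements of both
chains, after which $f-g$ is a constant in $V(g)$. Concatenating them gives a
chain from $X$ to $Y'$, a contradiction.
\qed

\medskip
One can decide whether a given formula is an inductive invariant and, by
Lemma~\ref{lem:presburger}, whether a given sequence of affine maps is a chain
from $\Init$ to $\Sigma\setminus P$. We enumerate both kinds of objects in
parallel. By Proposition~\ref{prop:chain}, exactly one of the enumerations
succeeds.

\begin{theorem}\label{thm:dec}
Inference for QFLIA is decidable for counter programs with no tested counter,
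for any number of counters and any $\Init$ and $P$ in QFLIA.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{cclp}
L.~Clemente, W.~Czerwi\'nski, S.~Lasota, and C.~Paperman.
Separability of reachability sets of vector addition systems.
In \emph{STACS}, 2017.

\bibitem{dube}
S.~Dube.
Undecidable problems in fractal geometry.
\emph{Complex Systems}, 7, 1993.

\bibitem{fijalkow}
N.~Fijalkow, E.~Lefaucheux, P.~Ohlmann, J.~Ouaknine, A.~Pouly, and J.~Worrell.
On the Monniaux problem in abstract interpretation.
\emph{J.~ACM}, 72(2), 2025.

\bibitem{gs}
S.~Ginsburg and E.~H. Spanier.
Semigroups, Presburger formulas, and languages.
\emph{Pacific J. Math.}, 16(2), 1966.

\bibitem{hh}
C.~Haase and S.~Halfon.
Integer vector addition systems with states.
In \emph{Reachability Problems}, 2014.

\bibitem{porous}
E.~Lefaucheux, J.~Ouaknine, D.~Purser, and J.~Worrell.
Porous invariants.
In \emph{CAV}, 2021.

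\bibitem{leroux}
J.~Leroux.
The general vector addition system reachability problem by Presburger inductive
invariants.
\emph{Log. Methods Comput. Sci.}, 6(3), 2010.

\bibitem{minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{monniaux19}
D.~Monniaux.
On the decidability of the existence of polyhedral invariants in transition
systems.
\emph{Acta Informatica}, 56(4), 2019.

\bibitem{monniaux26}
D.~Monniaux.
The existence of polyhedral invariants is undecidable for linear systems.
arXiv:2609.31146, 2026.

\bibitem{parikh}
R.~J. Parikh.
On context-free languages.
\emph{J.~ACM}, 13(4), 1966.

\bibitem{ruohonen}
K.~Ruohonen.
Reversible machines and Post's correspondence problem for biprefix morphisms.
\emph{Elektron. Informationsverarb. Kybernet.}, 21(12), 1985.

\bibitem{shoham}
S.~Shoham.
Undecidability of inferring linear integer invariants.
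arXiv:1812.01069, 2018.

\bibitem{tz}
R.~S. Thinniyam and G.~Zetzsche.
Regular separability and intersection emptiness are independent problems.
In \emph{FSTTCS}, 2019.

\end{thebibliography}

\end{document}
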